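# One Channel Use Determines the Regularized Quantum Umlaut Information up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-rate error exponent of a quantum channel with activated non-signalling assistance is its regularized umlaut information $U^\infty$. This quantity involves inputs entangled across arbitrarily many channel uses. Computation and estimation deal with the single-use quantity $U$ and its measured version $U^M$, which were known only to be lower bounds. We prove that every finite-dimensional channel satisfies $U\le U^\infty\le18\,U$, and that $U^\infty/U\to1$ uniformly as $U\to0$. The upper bound also limits protocols with quantum feedback. It implies $U^M\le U^\infty\le18\,(U^M+2\sqrt{U^M})$, so the measurement statistics of one use bound the exponent from both sides, whatever the dimensions. The method extends to the Petz–Rényi channel information of every order, and determines the assisted reliability function at all rates up to a universal rescaling. Qubit examples show that $18$ cannot be replaced by $1.39$, and that no constant works for the relative entropy of a general pair of channels.

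## I. Introduction

A channel can be judged by how much information it carries, or by how reliably it carries a small amount. The second criterion is measured by the zero-rate error exponent. For a quantum channel the inputs to different uses may be entangled, so this exponent is a property of arbitrarily long blocks. An experiment or a numerical optimization usually handles one use at a time. We ask how much such an analysis can miss.

Girardi et al. [1] defined the umlaut information of a channel $\mathcal N_{A\to B}$ and its regularization as

$$
U(\mathcal N)=\sup_{\psi_{RA}}\min_{\sigma_B}D\big(\psi_R\otimes\sigma_B\,\big\|\,\mathcal N(\psi_{RA})\big),\qquad U^\infty(\mathcal N)=\lim_{n\to\infty}\frac1nU(\mathcal N^{\otimes n}).\tag{1}
$$

Here $D$ is the Umegaki relative entropy and $\psi$ ranges over pure states. They proved that $U^\infty$ is the zero-rate exponent with activated non-signalling assistance. They also showed that $U$ is additive for classical–quantum (CQ) channels, but not in general.

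Kim, Ji and Jeong [2] replaced $D$ by the measured relative entropy to obtain a quantity $U^M$, and built a variational estimator of it for states and CQ channels. For general channels they recorded the chain

$$
U^M(\mathcal N)\le U(\mathcal N)\le U^\infty(\mathcal N).\tag{2}
$$

This chain leaves open whether a channel can look nearly useless in every single-use experiment and still have an arbitrarily large exponent.

Earlier upper bounds do not settle the question. The geometric umlaut information [1] bounds $U^\infty$, but it can exceed $U$ by any factor (Section IV). Cheng and Berta [3] found that the Petz–Rényi channel information $I_\alpha$ is strictly superadditive and gave a single-letter upper bound. Their bound limits the gain to a factor $1/\alpha$, which diverges in the limit $\alpha\to0$ relevant to umlaut information. Cooney, Mosonyi and Wilde [4] proved additivity when a replacer channel is the *second* argument of the relative entropy, whereas in (1) it is the first. For general pairs of channels, the regularized relative entropy obeys a chain rule [5], and recent work establishes a strong converse and approximation schemes [6–8]. These results do not compare it with its single-use value.

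We prove that, for every channel,

$$
U(\mathcal N)\le U^\infty(\mathcal N)\le18\,U(\mathcal N).\tag{3}
$$

No assumption on dimensions, ranks or smallest eigenvalues is needed. We also reverse the whole of (2), and prove $I_\alpha^\infty\le C_0I_\alpha$ with one constant for all $\alpha\in(0,1)$.

The proof turns the single-use relative entropy into an analytic family of dilations that is close to a dilation of a replacer in mean square. Such a family controls many uses only if it is contractive at every point. We make it contractive by averaging it and then correcting it on the environment. The correction is possible because the environment of a replacer receives the entire input.

Several ingredients are borrowed. Cancelling a first-order term by an operation on the environment is the idea behind the channel-extension method of quantum metrology [9, 10]. Our use of complex interpolation follows [11, 12]. Its combination with matrix spectral factorization is familiar from operator space theory [13].

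Section II sets up analytic dilations, and Section III proves the main bounds. Section IV gives examples, and Section V discusses what remains open. The appendices contain the proofs that are only sketched in the text.

## II. Theoretical foundations

### A. Channel umlaut information

We work in finite dimension with natural logarithms, and omit identity channels on reference systems. The replacer channel with output $\sigma$ is $\mathcal R_\sigma(X)=\operatorname{Tr}(X)\,\sigma$. For two channels, $D(\mathcal M\|\mathcal N)=\sup_\psi D(\mathcal M(\psi_{RA})\|\mathcal N(\psi_{RA}))$. A superscript $\infty$ denotes regularization as in (1). When $\mathcal N$ and $\sigma$ are understood, we write

$$
P_\psi=\mathcal N(\psi_{RA}),\qquad Q_\psi=\psi_R\otimes\sigma .
$$

**Definition II.1 (Measured and Rényi quantities).** Let $D_M$ be the largest classical relative entropy obtainable by applying one measurement to both states. For $\alpha\in(0,1)$, set

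$$
U^M(\mathcal N)=\sup_\psi\min_\sigma D_M(Q_\psi\|P_\psi),\qquad I_\alpha(\mathcal N)=\sup_\psi\min_\sigma\frac{\log\operatorname{Tr}P_\psi^\alpha Q_\psi^{1-\alpha}}{\alpha-1}.
$$

The function $\alpha\mapsto I_\alpha(\mathcal N)$ is continuous and nondecreasing. The next standard fact lets us use one $\sigma$ for all inputs.

**Lemma II.2 (A common replacer).** For every channel,

$$
U(\mathcal N)=\min_\sigma D(\mathcal R_\sigma\|\mathcal N),\qquad e^{-(1-\alpha)I_\alpha(\mathcal N)}=\max_\sigma\min_\psi\operatorname{Tr}P_\psi^\alpha Q_\psi^{1-\alpha}.
$$

*Proof.* Both $D(Q_\psi\|P_\psi)$ and $-\operatorname{Tr}P_\psi^\alpha Q_\psi^{1-\alpha}$ are convex and lower semicontinuous in $\sigma$, and depend on $\psi$ only through $\psi_A$. They are concave in $\psi_A$: purify a mixture as $\sum_j\sqrt{p_j}|j\rangle|\psi_j\rangle$, measure $j$, and use data processing. The minimax theorem for convex–concave functions with values in $\mathbb R\cup\{+\infty\}$ [14] now applies, because $\sigma$ ranges over a compact set. ∎

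### B. Analytic purifications

Let $\mathbb H$ be the upper half-plane and $J=[-\frac12,\frac12]$. The function

$$
z(u)=\frac1{i\pi}\log\frac{u-\frac12}{u+\frac12}
$$

maps $\mathbb H$ conformally onto the strip $0<\operatorname{Re}z<1$. On the boundary, $\operatorname{Re}z=1$ on $J$ and $\operatorname{Re}z=0$ on $J^c=\mathbb R\setminus J$. Throughout, $T>0$ and $\theta\in(0,1)$ are related by

$$
\theta=z(iT)=\frac2\pi\arctan\frac1{2T},
$$

so that $\pi T\theta\to1$ as $T\to\infty$. The Poisson measure at $iT$ is $d\nu_T=T\,du/[\pi(T^2+u^2)]$.

We use three classical facts about bounded analytic matrix functions $X$ on $\mathbb H$ [15, 16].

1. $X$ has boundary values almost everywhere, obeys the maximum principle, and satisfies $X(iT)=\int X\,d\nu_T$. Hence $X(iT)X(iT)^\dagger\le\int XX^\dagger d\nu_T$, and likewise for $X^\dagger X$. Statements about boundary values are meant almost everywhere.

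2. If $X$ is square integrable on $\mathbb R$, its Fourier transform vanishes on a half-line. A real function $\varphi\in L^2$ has half of its spectral weight on each half-line. Therefore
$$
\int X^\dagger X\,du\le h\mathbb 1\quad\Longrightarrow\quad\Big\|\int\varphi X\,du\Big\|^2\le\frac h2\int\varphi^2du .\tag{4}
$$

3. (Wiener–Masani factorization.) Let $w$ be a measurable positive matrix function on $\mathbb R$, with $w$ and $w^{-1}$ bounded. Then $w=f^\dagger f$ on $\mathbb R$ for some $f$ such that $f$ and $f^{-1}$ are bounded and analytic on $\mathbb H$.

For states $Q$ and $P$, define the Schatten norm

$$
F_\theta(Q,P)=\big\|P^{\theta/2}Q^{1/2}\big\|_{2/(1+\theta)} .
$$

Then $-\frac2\theta\log F_\theta(Q,P)$ is the sandwiched Rényi divergence of order $1/(1+\theta)$. It converges to $D(Q\|P)$ as $\theta\to0$ [17].

**Lemma II.3 (Variational expression).** $F_\theta(Q,P)$ is the maximum of $|\langle\xi,\eta(iT)\rangle|$ over the following pairs. The vector $\xi$ is a purification of $Q$, on any purifying system. The function $\eta$ is analytic on $\mathbb H$ with values in the same space, satisfies $\|\eta\|\le1$, and has marginal at most $P$ on $J$.

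*Proof.* Identify vectors with matrices, so that the marginal of $\eta$ is $\eta\eta^\dagger$.

For the upper bound we may replace $P$ by $P+\epsilon\mathbb 1$ and let $\epsilon\to0$. The bounded analytic function $Y=P^{-z/2}\eta$ has $\|Y\|_\infty\le1$ on $J$ and $\|Y\|_2\le1$ on $J^c$. The three-lines theorem for Schatten norms [11] gives $\|Y(iT)\|_{2/(1-\theta)}\le1$. By Hölder's inequality,

$$
|\langle\xi,\eta(iT)\rangle|=|\operatorname{Tr}\xi^\dagger P^{\theta/2}Y(iT)|\le F_\theta(Q,P).
$$

For attainment, write the polar decomposition as $P^{\theta/2}Q^{1/2}=F_\theta\,v\,\omega^{(1+\theta)/2}$, with $v$ unitary and $\omega$ a state. Take $\xi=Q^{1/2}$ and $\eta=P^{z/2}v\,\omega^{(1-z)/2}$, with powers taken on supports. ∎

### C. Analytic dilations

Fix $\mathcal N$ and $\sigma$. Given a purification $|\chi\rangle_{BB'}$ of $\sigma$, the isometry

$$
V_0=\mathbb 1_A\otimes|\chi\rangle:\ A\to ABB'
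$$

is a Stinespring dilation of $\mathcal R_\sigma$ with environment $AB'$. An operator $x$ on $A$ also acts on $ABB'$ through the first factor, and

$$
xV_0=V_0x,\qquad V_0^\dagger x=xV_0^\dagger .\tag{5}
$$

Thus every operator on the input can be reproduced on the environment. This is the only special property of replacers that we use.

**Definition II.4 (Analytic dilation).** An analytic dilation of $\mathcal N$ is a bounded analytic function $V$ on $\mathbb H$, with values in the operators $A\to ABB'$, such that

$$
\mathcal N-\operatorname{Tr}_{AB'}\big[V(u)(\cdot)V(u)^\dagger\big]\quad\text{is completely positive for }u\in J.
$$

It is *exact* if this difference vanishes on $J$, and *contractive* if $\|V\|\le1$ everywhere. We write

$$
\Delta=V-V_0,\qquad c=V_0^\dagger V,\qquad a=V_0^\dagger\Delta=c-\mathbb 1 .
$$

Every analytic dilation satisfies $\|V\|\le1$ on $J$. The defining condition survives left multiplication by a bounded analytic operator function on $A$ that is contractive on $J$. The condition is also convex in $V(u)$. It therefore survives averaging $V(\lambda u+b)$ over maps $u\mapsto\lambda u+b$, with $\lambda>0$, that send $J$ into $J$. An exact dilation is isometric on $J$, so

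$$
\Delta^\dagger\Delta=-(a+a^\dagger)\quad\text{on }J.\tag{6}
$$

Let $\Lambda_\theta\in[0,\infty]$ be the least number such that

$$
F_\theta\big(\rho_R\otimes\sigma,\ \mathcal N(\tau_{RA})\big)\ge e^{-\Lambda_\theta/2}\,F_\theta(\rho_{RA},\tau_{RA})\tag{7}
$$

for all reference systems $R$ and all states $\rho_{RA},\tau_{RA}$.

**Lemma II.5 (Contractive dilations give chain rules).** Let $W$ be a contractive analytic dilation, and suppose $x=V_0^\dagger W(iT)$ is invertible. Then $\Lambda_\theta\le2\log\|x^{-1}\|$.

*Proof.* Put $\mu=1/\|x^{-1}\|$. Then $W'=\mu x^{-1}W$ is a contractive analytic dilation, and $V_0^\dagger W'(iT)=\mu\mathbb 1$ by (5).

Let $\xi,\eta$ attain $F_\theta(\rho,\tau)$ in Lemma II.3. The vector $V_0\xi$ purifies $\rho_R\otimes\sigma$. The function $W'\eta$ has norm at most one, and on $J$ its marginal on $RB$ is at most $\mathcal N(\tau)$. Their overlap at $iT$ has modulus $\mu F_\theta(\rho,\tau)$. A second application of Lemma II.3 completes the proof. ∎

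Single-use quantities supply dilations that are close to $V_0$ in mean square. These need not be contractive.

**Lemma II.6 (Dilations from one use).** Suppose that $\sigma$ and the Choi matrix of $\mathcal N$ are positive definite. In each case below, an exact analytic dilation with the stated bound exists for a suitable purification $\chi$.

(a) If $h>D(\mathcal R_\sigma\|\mathcal N)$, one can have $\int_{\mathbb R}\Delta^\dagger\Delta\,du\le h\mathbb 1$.

(b) Let $q=\min_\psi\operatorname{Tr}P_\psi^{\theta/2}Q_\psi^{1-\theta/2}$ and $0<t\le1$. If $h>1+t^2-2tq$, one can have $\int(tV-V_0)^\dagger(tV-V_0)\,d\nu_T\le h\mathbb 1$.

*Proof.* Let $R\cong A$, and let $\psi$ have full Schmidt rank. Then $P_\psi$ and $Q_\psi$ are positive definite, and the equation

$$
V_\psi(u)|\psi\rangle=P_\psi^{z(u)/2}Q_\psi^{-z(u)/2}\,V_0|\psi\rangle
$$

defines a bounded analytic function $V_\psi$. On $J$ the right side has marginal $P_\psi$ on $RB$, so $V_\psi$ is an exact analytic dilation. The right side is a unit vector on all of $\mathbb R$. Its overlap with $V_0|\psi\rangle$ is $H(u)=\operatorname{Tr}P_\psi^{z/2}Q_\psi^{1-z/2}$. Therefore

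$$
\int\big\|(tV_\psi-V_0)\psi\big\|^2d\nu_T=1+t^2-2tH(iT).\tag{8}
$$

We have $H(iT)=1-\frac\theta2D(Q_\psi\|P_\psi)+O(\theta^2)$. Set $t=1$, multiply (8) by $\pi T$, and let $T\to\infty$. Monotone convergence gives

$$
\int\big\|(V_\psi-V_0)\psi\big\|^2du=D(Q_\psi\|P_\psi).\tag{9}
$$

Let $M_\psi\ge0$ be the operator integral in (a) or (b), evaluated on $V_\psi$. By (9) or (8), there is $h_0<h$ with $\operatorname{Tr}\psi_AM_\psi\le h_0$ for all such $\psi$.

We claim that some finite convex combination satisfies $\sum_jp_jM_{\psi_j}\le h\mathbb 1$. Otherwise, separating the convex hull of the $M_\psi$ from the open set $\{M<h\mathbb 1\}$ gives a state $\rho$ with $\operatorname{Tr}\rho M_\psi\ge h$ for every $\psi$. Choose $\psi$ with $\psi_A=(1-\epsilon)\rho+\epsilon\mathbb 1/\dim A$. Then $h_0\ge(1-\epsilon)h$, which is false for small $\epsilon$.

Now take $V=\sum_j\sqrt{p_j}\,V_{\psi_j}\otimes|j\rangle$, and replace $|\chi\rangle$ by $|\chi\rangle\otimes\sum_j\sqrt{p_j}|j\rangle$. This dilation is exact, and its operator integral is $\sum_jp_jM_{\psi_j}$. ∎

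## III. Bounding the regularized umlaut information

### A. Correction on the environment

The excess $V^\dagger V-\mathbb 1=a+a^\dagger+\Delta^\dagger\Delta$ contains a term of first order in $\Delta$, while Lemma II.6 controls only second-order terms. Multiplying by $c^{-1}$ on the environment would remove the first-order term. However, $c$ may be singular where $\Delta$ is large. We use $(s+c)^{-1}$ instead, with a scalar function $s$ that is large in that region.

**Proposition III.1 (Correction).** Let $V$ be an analytic dilation with $c(iT)$ invertible. Let $s$ be a scalar rational function that has nonnegative real part on $\mathbb H$ and is imaginary on $\mathbb R$. Put $k=1/(1+s)$, and assume

$$
\operatorname*{ess\,sup}_{\mathbb R}\ |k|\,\|\Delta\|<\tfrac12 .
$$

Define $g=(s+c)^{-1}$ and

$$
\Omega=gg^\dagger-\mathbb 1\ \ \text{on }J,\qquad\qquad\Omega=\frac{|k|^2}{1-2|k|\|\Delta\|}\,\Delta^\dagger\Delta\ \ \text{on }J^c .
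$$

Then

$$
\Lambda_\theta\le2\log\big\|\mathbb 1+s(iT)\,c(iT)^{-1}\big\|+\lambda_{\max}\Big(\int\Omega\,d\nu_T\Big).\tag{10}
$$

*Proof.* The maximum principle gives $\|ka\|\le\frac12$ on $\mathbb H$. Hence $g=k(\mathbb 1+ka)^{-1}$ is bounded and analytic. On $\mathbb R$ it satisfies

$$
\|g\|\le\gamma:=\frac{|k|}{1-|k|\|\Delta\|},\qquad\operatorname{ess\,sup}\gamma\|\Delta\|<1 .\tag{11}
$$

For $\epsilon>0$, set

$$
w=(gg^\dagger+\epsilon\mathbb 1)^{-1}\ \text{ on }J,\qquad w=\mathbb 1-\gamma^2\Delta^\dagger\Delta\ \text{ on }J^c .
$$

Both $w$ and $w^{-1}$ are bounded. Since $\gamma^2/(1-\gamma^2\|\Delta\|^2)=|k|^2/(1-2|k|\|\Delta\|)$, we also have

$$
w^{-1}\le(1+\epsilon)\mathbb 1+\Omega .\tag{12}
$$

Take the Wiener–Masani factorization $w=f^\dagger f$, and define $W=fgV$.

On $J$ we have $g^\dagger wg\le\mathbb 1$, so $fg$ is a contraction. Thus $W$ is an analytic dilation, and $\|W\|\le1$ on $J$.

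On $J^c$, write $\Delta=V_0a+Z$ with $V_0^\dagger Z=0$. Two identities will be used:

$$
gc=k\mathbb 1+(1-k)\,ga,\qquad|k|^2+|1-k|^2=1 .
$$

The first follows on multiplying by $s+c$. The second holds because $s$ is imaginary. By (5), operators on $A$ preserve both the range of $V_0$ and its orthogonal complement. For every vector $v$, it follows that

$$
\begin{aligned}
\|Wv\|^2&=\|fgcv\|^2+\|fgZv\|^2\\
&\le\big(|k|\,\|fv\|+|1-k|\,\|fgav\|\big)^2+\|fgZv\|^2\\
&\le\|fv\|^2+\|fgav\|^2+\|fgZv\|^2\\
&=\langle v,wv\rangle+\|fg\Delta v\|^2\\
&\le\langle v,wv\rangle+\gamma^2\|\Delta v\|^2=\|v\|^2 .
\end{aligned}
$$

The third line is the Cauchy–Schwarz inequality. The last line uses $\|f\|\le1$ on $J^c$. By the maximum principle, $W$ is contractive.

Finally, $V_0^\dagger W=fgc$, whose inverse at $iT$ is $(\mathbb 1+sc^{-1})f^{-1}$. By (12),

$$
f(iT)^{-1}\big(f(iT)^{-1}\big)^\dagger\le\int w^{-1}d\nu_T\le(1+\epsilon)\mathbb 1+\int\Omega\,d\nu_T .
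$$

Apply Lemma II.5, use $\log(1+x)\le x$, and let $\epsilon\to0$. ∎

### B. The universal bound

Define

$$
\Phi(x)=\min\Big\{18x,\ \frac{x}{(1-(2x)^{1/3})^2}\Big\}\ \ \text{for }0\le x<\tfrac12,\qquad\Phi(x)=18x\ \ \text{for }x\ge\tfrac12 .
$$

This function is continuous and nondecreasing, and $\Phi(x)=x+O(x^{4/3})$ as $x\to0$.

**Theorem III.2 (Dimension-free chain rule).** For every channel $\mathcal N$, every state $\sigma_B$, and all states $\rho_{RA},\tau_{RA}$,

$$
D\big(\rho_R\otimes\sigma\,\big\|\,\mathcal N(\tau_{RA})\big)\le D(\rho_{RA}\|\tau_{RA})+\Phi\big(D(\mathcal R_\sigma\|\mathcal N)\big).\tag{13}
$$

Consequently, any channels $\mathcal N_1,\dots,\mathcal N_n$ satisfy $U(\mathcal N_1\otimes\dots\otimes\mathcal N_n)\le\sum_j\Phi(U(\mathcal N_j))$. In particular,

$$
U(\mathcal N)\le U^\infty(\mathcal N)\le\Phi\big(U(\mathcal N)\big)\le18\,U(\mathcal N).\tag{14}
$$

*Proof.* Assume that $d=D(\mathcal R_\sigma\|\mathcal N)$ is finite. Following both channels by a weak depolarizing channel does not increase $d$, and the left side of (13) is lower semicontinuous. We may therefore assume the positivity hypotheses of Lemma II.6.

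Take logarithms in (7), divide by $\theta$, and let $\theta\to0$. This gives (13) with $\Lambda=\liminf_{\theta\to0}\Lambda_\theta/\theta$ in place of $\Phi(d)$. It suffices to prove $\Lambda\le\Phi(h)$ for every $h>d$.

We apply Proposition III.1 with $s(u)=i\kappa/u$, where $\kappa\ge0$, to dilations with square-integrable $\Delta$. For these, $c(iT)\to\mathbb 1$ as $T\to\infty$, and $\Omega$ is integrable. Also $s(iT)=\kappa/T$. Dividing (10) by $\theta$ and using dominated convergence yields

$$
\Lambda\le2\pi\kappa+\lambda_{\max}\Big(\int_{\mathbb R}\Omega\,du\Big).\tag{15}
$$

Let $V$ be the exact dilation of Lemma II.6(a). We average it to obtain the pointwise bound that Proposition III.1 requires. Bars mark the quantities attached to the averaged dilation, and $g$ and $\Omega$ refer to that dilation.

*Case 1: $h<\frac12$.* Put $\delta=(2h)^{1/3}<1$, and let $b$ be uniform on $[-\delta/2,\delta/2]$. Define

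$$
\bar V(u)=\mathbb E_b\,V\big((1-\delta)u+b\big),\qquad G(u)=\mathbb E_b\,(\Delta^\dagger\Delta)\big((1-\delta)u+b\big).
$$

These maps send $J$ into $J$, so $\bar V$ is an analytic dilation. Convexity, a change of variables, and (4) give respectively

$$
\bar\Delta^\dagger\bar\Delta\le G,\qquad\int G\,du\le\frac h{1-\delta}\mathbb 1,\qquad\|\bar\Delta\|^2\le\frac h{2\delta}=\frac{\delta^2}4 .
$$

Take $\kappa=0$, so that $k=1$. On $J^c$ we then have $\Omega\le G/(1-\delta)$.

On $J$, equation (6) gives $G=-(\bar a+\bar a^\dagger)$. Hence $0\le G\le\delta\mathbb 1$ and $\bar c^\dagger\bar c\ge\mathbb 1-G$. It follows that

$$
\Omega=(\bar c^\dagger\bar c)^{-1}-\mathbb 1\le(\mathbb 1-G)^{-1}-\mathbb 1\le\frac G{1-\delta}.
$$

By (15), $\Lambda\le h/(1-\delta)^2$. For $h\le\frac3{16}$, this is less than $13h$.

*Case 2: $h\ge\frac3{16}$.* Define the analytic dilation

$$
\bar V(u)=\frac32\int_0^1\sqrt\lambda\,V(\lambda u)\,d\lambda .
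$$

Minkowski's inequality and (4) give respectively

$$
\int\bar\Delta^\dagger\bar\Delta\,du\le\frac{9h}4\mathbb 1,\qquad\|\bar\Delta(u)\|^2\le\frac{9h}{16|u|}.
$$

Take $\kappa=16h/9\ge\frac13$, and write $x=|u|/\kappa$. Then

$$
|k|^2=\frac{x^2}{1+x^2},\qquad|k|\,\|\bar\Delta\|\le\frac9{16}\sqrt{\frac x{1+x^2}}\le\frac9{16\sqrt2}<\frac25 .
$$

Using $\sqrt{x(1+x^2)}\le\frac34x+\frac13(1+x^2)$, we obtain

$$
\frac{|k|^2}{1-2|k|\|\bar\Delta\|}\le\frac{x^2}{\frac58(1+x^2)-\frac{27}{32}x}\le3 .
$$

The last step holds because $\frac7{24}x^2-\frac{27}{32}x+\frac58$ has negative discriminant. Hence $\int_{J^c}\Omega\,du\le\frac{27}4h\mathbb 1$.

On $J$, (11) gives $\Omega\le(\frac{25}9|k|^2-1)\mathbb 1$. Since $\kappa\ge\frac13$,

$$
\int_J|k|^2du\le\int_J\frac{u^2\,du}{u^2+\frac19}=1-\frac23\arctan\frac32<\frac9{25}.
$$

Thus $\int_J\Omega\,du\le0$, and (15) gives

$$
\Lambda\le\Big(\frac{32\pi}9+\frac{27}4\Big)h<18h .
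$$

The two cases together prove (13).

For the consequences, choose $\sigma_j$ for $\mathcal N_j$ by Lemma II.2. Start from two copies of the same input on $RA_1\cdots A_n$. Apply (13) to one channel at a time, treating all other systems as the reference. The relative entropy between $\psi_R\otimes\bigotimes_j\sigma_j$ and the channel output is then at most $\sum_j\Phi(U(\mathcal N_j))$. The lower bound in (14) is the superadditivity of $U$ [1]. ∎

Because (13) allows different states in its two arguments, it also applies to adaptive protocols.

**Corollary III.3 (Feedback-assisted codes).** Suppose a code sends one of $M$ equiprobable messages through $n$ uses of $\mathcal N$, with arbitrary shared entanglement and noiseless quantum feedback. Its error probability $\varepsilon$ satisfies

$$
\Big(1-\frac1M\Big)\log\frac1\varepsilon\le n\,\Phi\big(U(\mathcal N)\big)+\log2 .
$$

*Proof.* Run the same protocol with the replacer from Lemma II.2. The guess is then independent of the message, so it is wrong with probability $1-1/M$. The relative entropy between the two runs starts at zero. By (13) it grows by at most $\Phi(U(\mathcal N))$ at each channel use, and by data processing it does not grow at any other step. Finally, measure whether the guess is wrong. ∎

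### C. Measured quantum umlaut information

The bounds on $U-U^M$ in [2] depend on the state, for instance through its number of distinct eigenvalues. To reach $U^M$ without reintroducing the dimension, we need an auxiliary estimate.

**Lemma III.4 (Measured comparison).** If $m=D_M(Q\|P)$, then $D(Q\|P)\le m+2\sqrt m$.

*Proof sketch.* The optimal observable for $D_M$ generates an analytic family of vectors whose marginal equals $P$ on average over $J$. Averaging over translations turns this into a pointwise bound, and Lemma II.3 applies. Appendix A gives the details. ∎

**Corollary III.5 (Two-sided bound from one use).** Every channel satisfies

$$
U^M(\mathcal N)\le U^\infty(\mathcal N)\le18\Big(U^M(\mathcal N)+2\sqrt{U^M(\mathcal N)}\Big).
$$

*Proof.* For each input, apply Lemma III.4 at the state $\sigma$ that minimizes the measured quantity. This gives $U\le U^M+2\sqrt{U^M}$. Combine this with (2) and (14). ∎

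In particular, $U^\infty\le54\,U^M$ whenever $U^M\ge1$. Along any sequence of channels, of any dimensions, $U^M$ tends to zero exactly when $U^\infty$ does. The same holds for divergence to infinity.

### D. Positive rates

Keeping $T$ finite gives a corresponding result for Rényi information.

**Theorem III.6 (All Rényi orders).** With $C_0=3000$, every channel and every $\alpha\in(0,1)$ satisfy

$$
I_\alpha^\infty(\mathcal N)\le C_0\,I_\alpha(\mathcal N).
$$

*Proof sketch.* Let $q$ be as in Lemma II.6(b). When $q$ is close to one, Proposition III.1 gives $\Lambda_\theta=O(1-q)$. For the remaining values of $q$, a scalar correction suffices. This covers $\alpha\le\frac12$, and larger orders follow from [3]. Appendix B gives the details. ∎

Let $\mathsf E(r)$ be the optimal error exponent at rate $r$ with activated non-signalling assistance. Define the single-use sphere-packing exponent by

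$$
\mathsf E_{\rm sp}(r)=\sup_{0<\alpha<1}\frac{1-\alpha}\alpha\big(I_\alpha(\mathcal N)-r\big).
$$

Oufkir, Tomamichel and Berta [18] proved $\mathsf E\ge\mathsf E_{\rm sp}$ for all channels, with equality for CQ channels.

**Corollary III.7 (Reliability function).** For every channel and every $r>0$,

$$
\mathsf E_{\rm sp}(r)\le\mathsf E(r)\le2C_0\,\mathsf E_{\rm sp}\Big(\frac r{4C_0}\Big).
$$

*Proof.* An activated non-signalling code with $M$ messages and error $\varepsilon$ yields an input $\psi$ and a test [19]. The test rejects $P=\mathcal N^{\otimes n}(\psi)$ with probability at most $\varepsilon$. It accepts each $Q=\psi_R\otimes\sigma_{B^n}$ with probability at most $2/M$. Data processing gives $\operatorname{Tr}P^\alpha Q^{1-\alpha}\le(2/M)^{1-\alpha}+\varepsilon^\alpha$. By Theorem III.6,

$$
\min\{(1-\alpha)r,\ \alpha\,\mathsf E(r)\}\le C_0(1-\alpha)I_\alpha(\mathcal N).
$$

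Put $r'=r/(2C_0)$. Whenever $I_\alpha\le r'$, this inequality forces $\mathsf E(r)\le C_0r'(1-\alpha)/\alpha$.

If $I_\alpha=r'$ for some $\alpha$, that bound is at most $2C_0\mathsf E_{\rm sp}(r'/2)$. Otherwise, continuity leaves two cases. If $I_\alpha<r'$ for all $\alpha$, letting $\alpha\to1$ gives $\mathsf E(r)=0$. If $I_\alpha>r'$ for all $\alpha$, then $\mathsf E_{\rm sp}(r'/2)=\infty$. ∎

## IV. Examples

Two families of qubit channels show how far Theorem III.2 can be improved. For $0<t<1$, let $\mathcal A_t$ be the amplitude damping channel with Kraus operators

$$
K_0=|0\rangle\langle0|+t|1\rangle\langle1|,\qquad K_1=\sqrt{1-t^2}\,|0\rangle\langle1| .
$$

Let $\widehat U$ be the geometric umlaut information of [1]. It is defined by (1) with the Belavkin–Staszewski divergence $\operatorname{Tr}Q\log(Q^{1/2}P^{-1}Q^{1/2})$ in place of $D(Q\|P)$. Below, $L=\log(1/\epsilon)$, and the $O(1)$ terms stay bounded as $\epsilon\to0$.

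**Proposition IV.1 (Limits on improvement).**

(a) The channel $\mathcal N_\epsilon=(1-\epsilon)\mathcal A_t+\epsilon\mathcal R_{|0\rangle\langle0|}$ satisfies

$$
U(\mathcal N_\epsilon)\le\Big(\frac t{1+t}\Big)^2L+O(1),\qquad\widehat U(\mathcal N_\epsilon)\ge\frac L2 .
$$

For $t=\frac12$, it also satisfies $U^\infty(\mathcal N_\epsilon)\ge\big(\sqrt{22/175}-\frac15\big)L-O(1)$.

(b) Let $\mathcal M$ be conjugation by $\operatorname{diag}(e^{i\beta},e^{-i\beta})$ with $0<\beta<\frac\pi2$, and let $\mathcal N_\epsilon=(1-\epsilon)\,\mathrm{id}+\epsilon\mathcal M$. Then

$$
D(\mathcal M\|\mathcal N_\epsilon)\le L\sin^2\beta+O(1),\qquad D^\infty(\mathcal M\|\mathcal N_\epsilon)\ge L\sin\beta-O(1).
$$

*Proof sketch.* The upper bounds come from approximating the Kraus operators of the first channel by those of the dominant part of the second. The lower bounds on regularized quantities come from the chain rule of [5], applied to two different input states. Appendix C gives the details. ∎

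At $t=\frac12$, part (a) gives

$$
\liminf_{\epsilon\to0}\frac{U^\infty(\mathcal N_\epsilon)}{U(\mathcal N_\epsilon)}\ge9\Big(\sqrt{\tfrac{22}{175}}-\tfrac15\Big)>1.39 .
$$

The difference $U^\infty-U$ is therefore unbounded already for qubits, so the multiplicative form of (3) is necessary. Taking $t$ small shows that $\widehat U/U$ is unbounded, and by (14) so is $\widehat U/U^\infty$. Taking $\beta$ small in part (b) shows that (13) fails, with any constant factor, if the replacer is changed to an arbitrary channel.

## V. Concluding remarks

Entanglement across channel uses raises the umlaut information by at most a universal factor, and the relative gain vanishes uniformly for very noisy channels. A concave maximization over single-use inputs thus determines the assisted zero-rate exponent within a factor of $18$.

For the estimation program of [2], the measured quantity now supports conclusions in both directions for general quantum channels. A large value of $U^M$ shows that a channel is reliable. A small value shows that no choice of inputs makes it so, even with feedback. These statements concern the exact value of $U^M$. The sampling and optimization errors of a trained estimator must still be controlled separately.

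We have not determined the best constant in (3), which lies between $1.39$ and $18$. We also made no attempt to optimize $C_0$, or the exponent $4/3$ in the expansion of $\Phi$.

## Appendix A: Proof of Lemma III.4

Depolarizing both states does not increase $m$, and $D$ is lower semicontinuous. We may therefore assume $P,Q>0$. We may also assume $m>0$, since otherwise $P=Q$. The variational formula of [20] states that

$$
m=\max_{\omega>0}\ \{\operatorname{Tr}Q\log\omega-\operatorname{Tr}P\omega+1\}.
$$

In an eigenbasis of a maximizer $\omega$, stationarity reads

$$
P_{jl}=Q_{jl}\,\frac{\log\omega_j-\log\omega_l}{\omega_j-\omega_l},
$$

where the quotient is $1/\omega_j$ for equal eigenvalues. Hence $\operatorname{Tr}P\omega=\operatorname{Tr}Q\omega^{-1}=1$ and $m=\operatorname{Tr}Q\log\omega$.

Let $\xi$ purify $Q$, and put $\eta=\omega^{-z/2}\xi$. This is a unit vector on $\mathbb R$. On $J$ we have $z=1+it$ with $u=\frac12\tanh(\pi t/2)$. The identity

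$$
\int_{\mathbb R}x^{-\frac{1+it}2}\,y^{-\frac{1-it}2}\,\frac{\pi\,dt}{4\cosh^2(\pi t/2)}=\frac{\log x-\log y}{x-y}\qquad(x,y>0),
$$

as used in [12], shows that the marginal of $\eta(u)$ integrates over $J$ to $P$.

Fix $\lambda\in(0,1)$, let $b$ be uniform on $[-\frac{1-\lambda}2,\frac{1-\lambda}2]$, and define

$$
\bar\eta(u)=(1-\lambda)^{z(u)/2}\,\mathbb E_b\,\eta(\lambda u+b).
$$

Then $\|\bar\eta\|\le1$. For $u\in J$, the point $\lambda u+b$ has density $1/(1-\lambda)$ on a subinterval of $J$. By convexity, the marginal of $\bar\eta(u)$ is at most $P$.

Since $z(i\lambda T+b)=\theta/\lambda+O(\theta^2)$, Lemma II.3 gives

$$
F_\theta(Q,P)\ge(1-\lambda)^{\theta/2}\Big(1-\frac{\theta m}{2\lambda}+O(\theta^2)\Big).
$$

Letting $\theta\to0$ yields $D(Q\|P)\le m/\lambda-\log(1-\lambda)$. For $\lambda=\sqrt m/(1+\sqrt m)$, the right side is $m+\sqrt m+\log(1+\sqrt m)\le m+2\sqrt m$. ∎

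## Appendix B: Proof of Theorem III.6

We first show that, for every $\sigma$ and $\theta$, with $q$ as in Lemma II.6(b),

$$
\Lambda_\theta\le1500\log(1/q).\tag{16}
$$

Depolarizing the outputs does not decrease $q$, and $F_\theta$ is continuous. We may therefore assume the positivity hypotheses of Lemma II.6.

Put $y(u)=|u|/T+T/|u|\ge2$. If $\int\Delta^\dagger\Delta\,d\nu_T\le h\mathbb 1$, then

$$
\int_0^1(\Delta^\dagger\Delta)(\lambda u)\,d\lambda\le\pi h\,y(u)\mathbb 1,\qquad\int(\Delta^\dagger\Delta)(\lambda u)\,d\nu_T(u)\le\frac h\lambda\mathbb 1\quad(0<\lambda\le1).\tag{17}
$$

The first bound uses the minimum of the Poisson density on $[-|u|,|u|]$. The second uses $\nu_{\lambda T}\le\nu_T/\lambda$.

*Step 1: a bound for $1-q<\frac1{200}$.* Choose $h$ with $2(1-q)<h\le\frac1{100}$. Take $V$ from Lemma II.6(b) with $t=1$, and put $\kappa=10\pi h$. Define

$$
\bar V(u)=\int_0^12\lambda V(\lambda u)\,d\lambda,\qquad G(u)=\int_0^12\lambda\,(\Delta^\dagger\Delta)(\lambda u)\,d\lambda,\qquad s(u)=i\kappa\Big(\frac Tu-\frac uT\Big).
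$$

By (17),

$$
\bar\Delta^\dagger\bar\Delta\le G\le\frac{\kappa y}5\mathbb 1,\qquad\int G\,d\nu_T\le2h\mathbb 1 .
$$

On $\mathbb R$ we have $|s|^2=\kappa^2(y^2-4)$, and $4\kappa^2<0.4$. Hence $|k|^{-2}\ge0.6+\kappa^2y^2\ge1.5\,\kappa y$. It follows that $|k|^2\|\bar\Delta\|^2\le\frac2{15}<\frac4{25}$. Proposition III.1 thus has $\Omega\le5G$ on $J^c$.

On $J$, equation (6) gives

$$
(s+\bar c)^\dagger(s+\bar c)\ge(s+\bar c)+(s+\bar c)^\dagger-\mathbb 1=\mathbb 1-G .
$$

Where $\kappa y\le\frac52$, we have $G\le\frac12\mathbb 1$, and so $\Omega\le2G$. Elsewhere on $J$ we have $|s|\ge2$ and $\|\bar c\|\le1$, and so $\Omega\le0$. Thus $\Omega\le5G$ everywhere.

Finally, $s(iT)=2\kappa$ and $\|\bar c(iT)^{-1}\|\le(1-\sqrt{2h})^{-1}<1.17$. By (10), $\Lambda_\theta\le4.68\,\kappa+10h\le160h$. Letting $h\downarrow2(1-q)$ gives $\Lambda_\theta\le320\log(1/q)$.

*Step 2: a bound for all $q$.* Fix $0<t<q$, and put $p=t^2$. Apply Lemma II.6(b) with $h=1-p$, and rename $tV$ as $V$. This is an analytic dilation with $\int\Delta^\dagger\Delta\,d\nu_T\le(1-p)\mathbb 1$.

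Let $\bar V(u)$ be the uniform average of $V(\lambda u)$ over $\lambda\in[1-\frac p2,1]$. By (17),

$$
\|\bar\Delta(iT)\|^2\le\frac{1-p}{1-p/2}\le1-\frac p2,\qquad\|\bar V(u)\|^2\le2+\frac{4\pi y}p\le\frac{14y}p\quad(u\in\mathbb R).
$$

The first bound gives $\|\bar c(iT)^{-1}\|\le4/p$. The bounded analytic function

$$
k_0(u)=\sqrt{\frac p{14}}\ \frac{\sqrt{Tu}}{u+iT}
$$

has $|k_0|^2=p/(14y)\le1$ on $\mathbb R$, and $|k_0(iT)|^2=p/56$. Hence $k_0\bar V$ is a contractive analytic dilation. Lemma II.5 gives $\Lambda_\theta\le\log(896/p^3)$. Letting $t\uparrow q$, we obtain

$$
\Lambda_\theta\le7+6\log(1/q).
$$

If $1-q\ge\frac1{200}$, this is at most $1406\log(1/q)$. Together with Step 1, this proves (16).

*Step 3: orders $\alpha\le\frac12$.* Set $\theta=\alpha$, and choose $\sigma$ by Lemma II.2 for the order $\alpha/2$. Then $\log(1/q)\le I_{\alpha/2}(\mathcal N)\le I_\alpha(\mathcal N)$. Hölder's inequality gives

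$$
F_\alpha(Q,P)\le\big\|P^{\alpha/2}Q^{(1-\alpha)/2}\big\|_2\,\big\|Q^{\alpha/2}\big\|_{2/\alpha}=\big(\operatorname{Tr}P^\alpha Q^{1-\alpha}\big)^{1/2}.
$$

Iterating (7) over $n$ uses therefore yields

$$
(1-\alpha)I_\alpha(\mathcal N^{\otimes n})\le n\Lambda_\alpha\le1500\,n\,I_\alpha(\mathcal N).
$$

Since $1-\alpha\ge\frac12$, the claim follows.

*Step 4: orders $\alpha>\frac12$.* Put $\alpha'=1/(2-\alpha)\ge\alpha$. Cheng and Berta [3, Proposition 5] bound $I_\alpha^\infty(\mathcal N)$ by the single-use sandwiched Rényi information of order $\alpha'$. That quantity is at most $I_{\alpha'}(\mathcal N)$.

The function $\alpha\mapsto-\log\operatorname{Tr}P^\alpha Q^{1-\alpha}$ is concave and nonnegative on $(0,1)$. Hence $\frac{1-\alpha}\alpha I_\alpha$ is nonincreasing. Since $\frac{1-\alpha'}{\alpha'}=1-\alpha$, we get $I_{\alpha'}\le I_\alpha/\alpha\le2I_\alpha$. ∎

## Appendix C: Proof of Proposition IV.1

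*An upper estimate.* Let $Q=\sum_j|\xi_j\rangle\langle\xi_j|$ and $P$ be states in dimension $d$. Suppose that $\sum_j|\eta_j\rangle\langle\eta_j|\le bP$. For $\epsilon\le\frac12$ and $S=(1-\epsilon)P+\epsilon Q$, we claim that

$$
D(Q\|S)\le L\sum_j\|\xi_j-\eta_j\|^2+O(1),\tag{18}
$$

with a constant depending only on $b$ and $d$. Start from

$$
D(Q\|S)\le-\operatorname{Tr}Q\log S=\int_0^\infty\Big(\operatorname{Tr}Q(S+x)^{-1}-\frac1{1+x}\Big)dx .
$$

The trace is at most $d/\epsilon$ for $x\le\epsilon$, and at most $1/x$ for $x\ge1$. These ranges contribute $O(1)$. For $\epsilon<x<1$, use

$$
\langle\xi_j,(S+x)^{-1}\xi_j\rangle\le\langle\eta_j,S^{-1}\eta_j\rangle+\frac{\|\xi_j-\eta_j\|^2}x,
$$

with the inverse taken on the support. The first terms sum to at most $2bd$, and (18) follows.

*A lower estimate.* Let $\mathcal N_\epsilon=(1-\epsilon)\mathcal A+\epsilon\mathcal M$. Let $\psi,\phi$ be pure states, put $\tau=(1-\epsilon)\phi+\epsilon\psi$, and let $\Pi$ project onto the kernel of $\mathcal A(\phi)$. The chain rule of [5] states that

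$$
D^\infty(\mathcal M\|\mathcal N_\epsilon)\ge D\big(\mathcal M(\psi)\|\mathcal N_\epsilon(\tau)\big)-D(\psi\|\tau).
$$

Bound the first term below by measuring $\Pi$, using $\operatorname{Tr}\Pi\,\mathcal N_\epsilon(\tau)\le2\epsilon$. Bound the second above by (18), with $\eta=\langle\phi|\psi\rangle|\phi\rangle$. This gives

$$
D^\infty(\mathcal M\|\mathcal N_\epsilon)\ge\big(\operatorname{Tr}\Pi\mathcal M(\psi)+|\langle\phi|\psi\rangle|^2-1\big)L-O(1).\tag{19}
$$

*Part (a).* For any input $\psi$, let $\xi_j=(\mathbb 1_R\otimes|0\rangle\langle j|)|\psi\rangle$. Take $\eta_0=K_0|\psi\rangle/(1+t)$ and $\eta_1=\xi_1$. Then $\|\xi_0-\eta_0\|=t/(1+t)$. The bound on $U$ follows from (18) with $b=(1-t^2)^{-1}$.

The channel $\mathcal N_\epsilon^{\otimes n}$ fixes $|0\rangle^{\otimes n}$. For inputs of full Schmidt rank, the support condition therefore forces $\sigma_{B^n}=|0\rangle\langle0|^{\otimes n}$. Such inputs are dense and $D$ is lower semicontinuous, so

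$$
U^\infty(\mathcal N_\epsilon)=D^\infty(\mathcal R_{|0\rangle\langle0|}\|\mathcal N_\epsilon).
$$

The same support condition applies to $\widehat U$. For the maximally entangled input, $Q=\frac12(|00\rangle\langle00|+|10\rangle\langle10|)$. The operator $Q^{1/2}P^{-1}Q^{1/2}$ is diagonal, with entry $1/\epsilon$ at $|00\rangle$ and entry at least one at $|10\rangle$. Hence $\widehat U\ge L/2$.

Now let $t=\frac12$. Take $|\phi\rangle=\sqrt{1/7}\,|00\rangle+\sqrt{6/7}\,|11\rangle$, and let $|\psi\rangle$ lie in the span of $|00\rangle$ and $|11\rangle$. Then $\operatorname{Tr}\Pi(\psi_R\otimes|0\rangle\langle0|)=\frac35|\langle00|\psi\rangle|^2$. On this span, the operator $\frac35|00\rangle\langle00|+|\phi\rangle\langle\phi|$ has trace $\frac85$ and determinant $\frac{18}{35}$. Its largest eigenvalue is $\frac45+\sqrt{22/175}$. Choosing the corresponding eigenvector as $\psi$ in (19) gives the stated bound.

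*Part (b).* Write $v_\beta=\operatorname{diag}(e^{i\beta},e^{-i\beta})$. Every input satisfies $\|v_\beta\psi-\cos\beta\,\psi\|^2=\sin^2\beta$, so (18) gives the upper bound.

For the lower bound, take $|\phi\rangle=(|0\rangle+|1\rangle)/\sqrt2$ and $|\psi\rangle=v_\zeta|\phi\rangle$ with $\zeta=\frac\pi4-\frac\beta2$. The coefficient of $L$ in (19) is $\sin^2(\zeta+\beta)-\sin^2\zeta=\sin\beta$. ∎
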